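# Nearly Optimal Deconvolution for Every Finitely Supported Kernel in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An array supported in a cube of side $2N$ in $\mathbb Z^3$ is convolved with a finitely supported real kernel and observed with noise, either bounded in $\ell_2$ or Gaussian and white. We determine the smallest worst case $\ell_2$ error of recovery over $\ell_p$, total variation and Besov balls, $1\le p<2$, up to a factor $C_\eta N^\eta$ for every $\eta>0$. Nothing is assumed about the zeros of the symbol, and the constants depend on the kernel only through the radius of its support. The answer is a formula in terms of the convex bodies that fit in the sublevel sets of the symbol. For white noise it is attained by a convex program of polynomial size, in a frame that does not depend on the kernel. The same results hold in every dimension for convolution products of kernels whose supports have dimension at most three.

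*Mathematics subject classification:* 65T60, 62C20, 42B10, 94A08.

*Key words:* Deconvolution, frame, minimax risk, optimal recovery, decoupling.

## 1. Introduction

Consider the recovery of an array $v$ on $\mathbb Z^d$ from

$$c=h*v+\epsilon, \tag{1.1}$$

where $h$ is a known finitely supported kernel and $\epsilon$ is noise. When the symbol $\widehat h$ has zeros, some frame coefficients of $v$ are effectively missing from the data. Framelet methods [2, 5] restore them by using the sparsity of $v$. Cai and Shen [2] proved that these methods converge and identified their limits as minimizers. Two questions remain: how close to $v$ can any method come, and which property of $h$ decides this?

Answers are known for special kernels. The wavelet-vaguelette decomposition [7] treats symbols that behave like a power of the frequency. For such operators, del Álamo and Munk [6] obtained nearly minimax rates over total variation balls in every dimension. The closest earlier work is that of Kalifa and Mallat [13, 14], whose mirror wavelets are nearly minimax for low pass filters vanishing at the highest frequency, with a separable construction for images. Juditsky and Nemirovski [12] allow arbitrary operators, but their general optimality theorem concerns signal classes such as intersections of ellipsoids, and does not cover $\ell_p$ balls with $p<2$. A general symbol in three variables can vanish on curved, ruled or singular surfaces, and none of these results applies to it.

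In this paper we answer both questions for every finitely supported real kernel when $d\le3$. The array is supported in $\{-N,\dots,N\}^d$, and upper and lower bounds agree up to $C_\eta N^\eta$. For example, if $\|v\|_1\le R$ and the noise is white of level $\sigma$, the minimax $\ell_2$ error is, to this accuracy,

$$\sup_{K,\Lambda}\ \min\left\{\frac{\sigma\,(|\Lambda|/|K|)^{1/2}}{\sup_{\Lambda+K}|\widehat h|},\ R\,|K|^{1/2}\right\}.$$

Here $\Lambda$ is a set of frequencies, and $K$ is a symmetric convex body lying between the balls of radii $1/N$ and $1$. The full statement is Theorem 4.5. It includes total variation and Besov balls, and the bounded noise model of [2]. For $d\ge4$ it covers convolution products of kernels with supports of dimension at most three, such as tensor products of univariate masks and box spline masks. For other kernels in dimension $d\ge4$ we prove only the lower bound.

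The lower bound uses random sums of Knapp examples, and the formula is in the spirit of the box counting of [8]. The main work is to show that no other sparse array is substantially harder to recover. We do this with a weighted decoupling inequality for polynomial sublevel sets, uniform in the coefficients of the polynomial (Theorem 4.3). It is derived from the theorem of Guth, Maldague and Oh [11] for one smooth surface. Uniform decoupling for planar sublevel sets appears in [15], and weighted inequalities of this type for strictly convex hypersurfaces were deduced in [3] from the refined decoupling of [10]. We then count wave packets with Guth's visibility theorem [9].

The results are theoretical. Our frame has polynomial size, but we have not tried to make it small enough for practical use.

Section 2 introduces the frame, and Section 3 gives the formulas and the algorithm. Section 4 contains the analysis. Section 5 computes the rates for some kernels in three dimensions.

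## 2. Frames and Trigonometric Polynomials

Fix integers $d,D\ge1$ and $N\ge\max\{D^2,3\}$. Put $\Omega=\{-N,\dots,N\}^d$ and $\Omega'=\{-2N,\dots,2N\}^d$. Let $\mathbb R^\Omega$ be the space of real sequences on $\mathbb Z^d$ that vanish outside $\Omega$. We write

$$e_\xi(x)=e^{2\pi ix\cdot\xi},\qquad \widehat u(\xi)=\sum_x u[x]\overline{e_\xi(x)},\qquad \|u\|=\|u\|_2 .$$

For a function $f$ on $\mathbb R^d$, its *spectrum* is the support of $\widehat f$, and $\mathcal M_\chi f$ is the function with Fourier transform $\chi\widehat f$. The closed ball of radius $r$ about the origin is $B_r$.

For a bounded convex set $\theta$ with nonempty interior, John's theorem gives a point $\xi_\theta$ and a matrix $A_\theta$ with

$$\xi_\theta+A_\theta B_{1/d}\subset\overline\theta\subset\xi_\theta+A_\theta B_1 .$$

If $\theta=-\theta$, we take $\xi_\theta=0$. Let $\|\chi\|_\theta$ be the $C^{2d+2}(B_1)$ norm of $\chi(\xi_\theta+A_\theta\,\cdot)$. Let $\mu_\theta$ be the probability density proportional to $(1+|A_\theta^Tx|)^{-d-1}$.

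**Lemma 2.1.** *Let $g$ be a trigonometric polynomial with frequencies in $\{-2D^2,\dots,2D^2\}^d$. The following hold with $C=C(d,D)$.*

*(a) If $V$ is a convex body and $F\subset V$ has positive measure, then $\sup_V|g|\le(C|V|/|F|)^C\sup_F|g|$.*

*(b) If $A$ is invertible, $\|A\|\le d$ and $G(\zeta)=g(\xi+A\zeta)$, then*
$$|\nabla^jG(\zeta)|\le C(1+|\zeta|)^C\sup_{B_{1/d}}|G|,\qquad 0\le j\le2d+2 .$$

*Proof.* On a line, $g$ is a sum of $n\le C$ imaginary exponentials. The Turán–Nazarov inequality [16] states that such a sum satisfies $\sup_I|g|\le(C|I|/|F'|)^{n-1}\sup_{F'}|g|$ for an interval $I$ and a measurable $F'\subset I$. Following Brudnyi and Ganzburg, use polar coordinates about a maximum point of $|g|$ in $V$. On some ray, $F$ has relative measure at least $|F|/(d|V|)$. This proves (a).

Part (a) gives (b) for $j=0$. The frequencies of $G$ lie in a fixed ball, so $G=G*\varphi$ for a fixed Schwartz function $\varphi$. Differentiating $\varphi$ gives the other cases. □

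Let $T$ range over the nonempty intersections of $\Omega'$ with $2d$ half spaces, and let $\xi$ range over $(20dN)^{-1}\mathbb Z^d\cap[0,1)^d$. Define

$$\phi_{T,\xi}=(\#T)^{-1/2}\,1_T\,e_\xi,\qquad \|r\|_*=\max_{T,\xi}|\langle r,\phi_{T,\xi}\rangle| .$$

Single points occur among the sets $T$, so these unit vectors form a frame for sequences on $\Omega'$. Half spaces cut out $O((\#\Omega')^{d+1})$ subsets of $\Omega'$, so the frame has at most $N^{C(d)}$ elements. By the Gaussian union bound, there is a constant $C_*=C_*(d)$ such that white noise of level $\sigma$ satisfies

$$\mathbb P\big(\|\epsilon\|_*>C_*\sigma\sqrt{\log N}\big)\le\frac1N,\qquad \mathbb E\|\epsilon\|_*^2\le C_*^2\sigma^2\log N. \tag{2.1}$$

The norm $\|\cdot\|_*$ controls smooth wave packets of every shape.

**Lemma 2.2.** *Suppose that $\|A_\theta\|\le d$, that $\Psi$ is smooth and supported in $\theta$, and that $r$ is supported in $\Omega'$. Then*
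$$\Big|\int\Psi(\xi)\widehat r(\xi)e_\xi(x)\,d\xi\Big|\le C(d)\,\|\Psi\|_\theta\,|\theta|^{1/2}\|r\|_*,\qquad x\in\mathbb R^d .$$

*Proof.* Bernstein's inequality and the spacing of the grid give $|\langle r,1_Te_\xi\rangle|\le2(\#T)^{1/2}\|r\|_*$ for all $\xi\in\mathbb R^d$. The integral equals

$$|\det A_\theta|\sum_yr[y]\,e_{\xi_\theta}(x-y)\,g\big(A_\theta^T(x-y)\big),$$

where $\widehat g=\Psi(\xi_\theta+A_\theta\,\cdot)$. We have $|\partial_1\cdots\partial_dg(z)|\le C\|\Psi\|_\theta(1+|z|)^{-2d-2}$.

Let $I_z$ be the half open box with opposite corners $0$ and $z$. Then $g=\int\pm\,\partial_1\cdots\partial_dg(z)\,1_{I_z}\,dz$, with a sign depending on the orthant of $z$. The set $\{y\in\Omega':A_\theta^T(x-y)\in I_z\}$ is empty or is one of the sets $T$, and it has at most $C(1+|z|)^d/|\det A_\theta|$ points. Integrating in $z$ proves the lemma. □

## 3. Problem Formulation and Algorithm

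### 3.1. Model and Algorithm

Let $\mathcal H(d,D)$ be the set of nonzero kernels $h=h_1*\cdots*h_D$ in which each $h_i$ is real and is supported in the intersection of $\{-D,\dots,D\}^d$ with a linear subspace of dimension at most three. Factors may be unit impulses. **For $d\le3$, the class contains every nonzero real kernel supported in $\{-D,\dots,D\}^d$.**

We assume $v\in\mathbb R^\Omega$ and observe (1.1) on $\Omega'$, which contains the support of $h*v$. Fix $1\le p<2$, an integer $\ell\ge1$ and $0\le s\le\ell$. Put

$$\alpha=\frac1p-\frac12,\qquad J(v)=\sup_{y\in\mathbb Z^d\setminus\{0\}}|y|^{-s}\|\Delta_y^\ell v\|_p,\qquad \Delta_yv=v[\cdot+y]-v .$$

For $s=0$, $J$ is equivalent to the $\ell_p$ norm. For $p=s=\ell=1$ it is equivalent to the total variation. For $0<s<\ell$ it is the discrete Besov norm of $B^s_{p,\infty}$.

For bounded noise, the optimal error is

$$\mathcal R_0=\inf_{v^\star}\ \sup_{J(v)\le R,\ \|\epsilon\|\le\varepsilon}\|v^\star(c)-v\| .$$

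For white noise, whose entries are independent $N(0,\sigma^2)$ variables, it is

$$\mathcal R=\inf_{v^\star}\ \sup_{J(v)\le R}\big(\mathbb E\|v^\star(c)-v\|^2\big)^{1/2}.$$

Both infima run over all measurable functions of the data.

A *window* is a convex body $K=-K$ with $B_{1/N}\subset K\subset B_1$. For $S\subset\mathbb R^d$, put $\tau(S)=\sup_S|\widehat h|$ and $b(S)=\sup_{\xi\in S}|\xi|$. Define

$$\mathcal E_0=\sup_{K,\xi}\ \min\left\{\frac{\varepsilon}{\tau(\xi+K)},\ \frac{R|K|^\alpha}{b(\xi+K)^s}\right\}, \tag{3.1}$$

$$\mathcal E=\sup_{K,\Lambda}\ \min\left\{\frac{\sigma(|\Lambda|/|K|)^{1/2}}{\tau(\Lambda+K)},\ \frac{R|K|^\alpha}{b(\Lambda+K)^s}\right\}. \tag{3.2}$$

The suprema run over windows $K$, points $\xi\in[-1,1]^d$ and nonempty measurable sets $\Lambda\subset[-1,1]^d$. Both quantities are positive and finite.

To interpret them, consider a wave packet with frequencies in $\xi+K$. It occupies about $1/|K|$ sites, and about $|\Lambda|/|K|$ independent packets can share those sites. The first entry of each minimum is the size of signal that the noise can conceal. The second is the size allowed by $J(v)\le R$.

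We will show that $\mathcal R_0$ and $\mathcal R$ agree with $\mathcal E_0$ and $\mathcal E$ up to $C_\eta N^\eta$. For white noise, this accuracy is attained with high probability by the following algorithm, which does not use $R$.

**Algorithm 3.1**

1. Set $\lambda=C_*\sigma\sqrt{\log N}$.
2. Return a solution $v^\star$ of
$$\min\{J(u):\ u\in\mathbb R^\Omega,\ \|c-h*u\|_*\le\lambda\},$$
or return $0$ if the constraint cannot be met.

The constraint says that thresholding at level $\lambda$ removes every frame coefficient of the residual. Estimators of this form go back to Nemirovski [17]; see also [6, 12]. The point here is that one frame serves for all the kernels.

### 3.2. The Algorithm in [2]

Let $\mathcal A$ be a matrix acting on $\mathbb R^\Omega$ with $\mathcal A^*\mathcal A=I$, and let $\Phi(w)=\sum_i\lambda_i|w_i|^p$. Suppose that, for some $\beta\ge1$,

$$\Phi(\mathcal Av)\le\beta^pJ(v)^p,\qquad J(\mathcal A^*w)^p\le\beta^p\Phi(w).$$

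For $s=0$ this holds, with $\beta$ independent of $N$, for a fixed finitely supported framelet transform with finitely many levels and a fixed positive weight on each band.

Algorithm 3.2 of [2] minimizes a functional of the form

$$\|c-h*\mathcal A^*w\|^2+\mu\|(I-\mathcal A\mathcal A^*)w\|^2+\varepsilon^2(\beta R)^{-p}\Phi(w),\qquad\mu\ge0 .$$

If $J(v)\le R$ and $\|\epsilon\|\le\varepsilon$, its value at $\mathcal Av$ is at most $2\varepsilon^2$. For a minimizer $w$, the error $u=\mathcal A^*w-v$ therefore satisfies $\|h*u\|\le3\varepsilon$ and $J(u)\le3\beta^2R$. For $h\in\mathcal H(d,D)$, Theorem 4.4 below gives

$$\|\mathcal A^*w-v\|\le C_\eta\beta^2N^\eta\mathcal E_0 .$$

Thus (3.1) also describes the worst case error of framelet deconvolution under bounded noise.

## 4. Analysis of the Algorithm

We use two results from harmonic analysis. The first is due to Bourgain and Demeter [1] for $q=2$, and to Guth, Maldague and Oh [11] for $q=3$.

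**Theorem 4.1.** *Let $q\in\{2,3\}$ and $\varphi\in C^\infty(\mathbb R^{q-1})$. If $q=2$, assume $\varphi''\ne0$ on $[0,1]$. For each $\eta>0$ there is a constant $C$ such that, for $0<\delta<1$, some finite family of intervals or parallelograms $S\subset\mathbb R^{q-1}$ has the following properties.*

*(a) $\sum_S1_S\le C\delta^{-\eta}$ almost everywhere.*

*(b) On each $S$, $\varphi$ is within $C\delta$ of an affine function.*

*(c) If the spectrum of $f$ lies in $\{(t,t'):t\in[0,1]^{q-1},\ |t'-\varphi(t)|\le\delta\}$, then $\|f\|_3^2\le C\delta^{-\eta}\sum_S\|f_S\|_3^2$, where $\widehat{f_S}=1_{S\times\mathbb R}\widehat f$.*

The second is Guth's visibility theorem [9]; see also [4]. The averaging in the statement is his mollification.

**Theorem 4.2.** *Assign positive integers $W(Q)$ to finitely many unit lattice cubes $Q\subset\mathbb R^d$. There is a probability measure on the zero sets $Z$ of nonzero polynomials of degree at most $C(d)(\sum_QW(Q))^{1/d}$ with the following property. If $V_Q(z)$ is the average of $\int_{Z\cap Q}|z\cdot n|\,d\mathcal H^{d-1}$, where $n$ is the unit normal, then*
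$$|\{z\in B_1:V_Q(z)\le1\}|\le1/W(Q).$$

### 4.1. Decoupling for Sublevel Sets

We first pass from smooth graphs to singular zero sets. Compactness then gives one uniform subdivision step, which we iterate. Throughout, $f$ is a Schwartz function, and a *weight* is a nonnegative function in $L^3$.

Fix $0<\eta\le1$. Call an open set $O\subset\mathbb R^q$ *$\gamma$-decoupled* if there are finitely many bounded open convex sets $\theta_j$ and functions $\chi_j\in C_c^\infty(\theta_j)$, $0\le\chi_j\le1$, such that

$$\sum_j|\theta_j|^\eta1_{\theta_j}\le\gamma,\qquad \|f\|_3^2\le\gamma\sum_j|\theta_j|^{-\eta}\|\mathcal M_{\chi_j}f\|_3^2 \tag{4.1}$$

for all $f$ with spectrum in $O$. A compact set is $\gamma$-decoupled if it has a $\gamma$-decoupled neighborhood. It is *good* if this holds for every $\gamma>0$.

**Lemma 4.1.** *For $q\le3$, every compact semialgebraic set $Z\subset\mathbb R^q$ of dimension less than $q$ is good.*

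*Proof.* We start with a gluing rule: if $O$ is open, and $O$ and $Z\setminus O$ are $\gamma$-decoupled, then $Z$ is $2\gamma$-decoupled. To see this, take a smooth partition of unity $\psi_1+\psi_2=1$ near $Z$, subordinate to $O$ and to a $\gamma$-decoupled neighborhood of $Z\setminus O$. Use $\|f\|_3^2\le2\sum_i\|\mathcal M_{\psi_i}f\|_3^2$, and multiply the functions $\chi_j$ of the $i$-th system by $\psi_i$. In particular, finite unions of good sets are good.

A compact subset of a hyperplane is good, since one sufficiently thin slab satisfies (4.1).

Next let $Z$ be a compact part of a graph as in Theorem 4.1, lying over the open unit cube. Apply that theorem with $\eta/2$. By (b), the $\delta$-neighborhood of the graph over the interior of $S\cap[0,1]^{q-1}$ lies in an open convex set $\theta_S$ with the same base and volume at most $C\delta$. For small $\delta$,

$$\sum_S|\theta_S|^\eta1_{\theta_S}\le\gamma,\qquad C\delta^{-\eta/2}\le\gamma|\theta_S|^{-\eta}.$$

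The part of $Z$ over the boundaries of the sets $S$ lies in finitely many hyperplanes, so it has a $\gamma$-decoupled neighborhood $O$. On a small neighborhood of $Z\setminus O$, each $1_{S\times\mathbb R}$ agrees with a function in $C_c^\infty(\theta_S)$ with values in $[0,1]$. Hence $Z\setminus O$ is $\gamma$-decoupled by (c). The gluing rule shows that $Z$ is good.

For general $Z$ we use induction on the dimension. Finite sets are good. Otherwise, there is a compact semialgebraic $Z'\subset Z$ of smaller dimension outside which $Z$ is a smooth manifold. If $q=2$, we add finitely many points to $Z'$ so that the rest of $Z$ is locally straight or has nonzero curvature.

Every point of $Z\setminus Z'$ then has a compact neighborhood in $Z$ that lies in a hyperplane or, after a rigid motion, in a graph as above. That neighborhood is good. By induction, $Z'$ has a $\gamma$-decoupled neighborhood $O$. The compact set $Z\setminus O$ is covered by finitely many good sets, and the gluing rule finishes the proof. □

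Let $\mathcal P_n$ be the set of real polynomials on $\mathbb R^d$ of degree at most $n$ that are functions of at most three linear forms. Equivalently, the map $z\mapsto z\cdot\nabla P$ has rank at most three. This set is closed, and it is invariant under affine changes of variable.

**Lemma 4.2.** *Given $d,n,\eta,\gamma$, there are $\rho>0$, $r_0\ge1$ and a finite list of finite systems $\{(\theta_j,\chi_j,a_j)\}_j$ with the following properties.*

*Each $\theta_j\subset\mathbb R^d$ is open and convex, each $\chi_j$ has values in $[0,1]$ and bounded derivatives of all orders, each $a_j$ is positive, and*
$$|\theta_j\cap B_1|\le2^da_j,\qquad \sum_ja_j^\eta1_{\theta_j}\le\gamma .$$

*Suppose that $P\in\mathcal P_n$ and a matrix $Y$ satisfy*
$$\sup_{B_1}|P|=1,\qquad\|Y\|\le1,\qquad\sup_{B_{1/d}}|Y^T\nabla P|\le\rho .$$
*Then one of the systems satisfies (a) and (b).*

*(a) $\operatorname{supp}\chi_j+YB_1\subset\theta_j$ for all $j$.*

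*(b) For every $f$ with spectrum in $\{\xi\in B_1:|P(\xi)|\le\rho\}$ and every weight $w$, there are weights $w_j$ such that*
$$\int|f|^2w\le C(d)\gamma\sum_ja_j^{-\eta}\int|\mathcal M_{\chi_j}f|^2w_j, \tag{4.2}$$
*and $\int w_j^3\varphi\le\int w^3\varphi$ for every $\varphi\ge0$ satisfying*
$$\varphi(x)\le\Pi(x-y)\varphi(y)\quad\text{for all }x,y,\qquad \Pi(z):=(1+|z|/r_0)^{d+1}. \tag{4.3}$$

*Proof.* The pairs $(P,Y)$ with $P\in\mathcal P_n$, $\sup_{B_1}|P|=1$ and $\|Y\|\le1$ form a compact set $X$. Let $X_0$ be the closed subset on which $Y^T\nabla P\equiv0$.

Take $(P_0,Y_0)\in X_0$. After a rotation, the directions along which $P_0$ is constant form $\{0\}\times\mathbb R^{d-q}$ with $q\le3$. This subspace contains the range of $Y_0$. Apply Lemma 4.1 to the zeros of $P_0$ in the unit ball of $\mathbb R^q$, using the empty system if there are none. Let $a_j$ be the volumes of the resulting convex sets, and extend $O$, $\theta_j$ and $\chi_j$ cylindrically to $\mathbb R^d$. Applying (4.1) on slices and then Minkowski's inequality in $L^{3/2}$ gives

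$$\|f\|_3^2\le\gamma\sum_ja_j^{-\eta}\|\mathcal M_{\chi_j}f\|_3^2 \tag{4.4}$$

for $f$ with spectrum in $O$. For small $\rho$ and all $(P,Y)$ near $(P_0,Y_0)$, we have (a) and

$$\{\xi\in B_1:|P(\xi)|\le\rho\}+B_\rho\subset O .$$

Finitely many such neighborhoods cover $X_0$. On the rest of $X$, $\sup_{B_{1/d}}|Y^T\nabla P|$ has a positive lower bound. This fixes the list and $\rho$.

It remains to localize (4.4). Convolve $(1+|x|^2)^{-(d+1)/2}$ with a nonnegative Schwartz function with spectrum in $B_1$, and normalize. We obtain a function $\omega$ with spectrum in $B_1$ such that

$$\omega\asymp(1+|x|)^{-d-1},\qquad|\nabla\omega|\le C\omega,\qquad\int\omega^3=1 .$$

Put $\omega_y=r_0^{-d/3}\omega((\cdot-y)/r_0)$ and $f_j=\mathcal M_{\chi_j}f$. We have

$$|\omega_y(x)-\omega_y(x-z)|\le Cr_0^{-1}(1+|z|)^{d+2}\omega_y(x-z).$$

Since $\mathcal M_{\chi_j}$ is convolution with a rapidly decreasing measure, it follows that

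$$\|\mathcal M_{\chi_j}(f\omega_y)-f_j\omega_y\|_3\le C(\chi_j)\,r_0^{-1}\|f\omega_y\|_3 .$$

For $r_0\ge1/\rho$ we may apply (4.4) to $f\omega_y$. The list is finite, so for large $r_0$ the error terms are absorbed, and

$$\|f\omega_y\|_3^2\le4\gamma\sum_ja_j^{-\eta}\|f_j\omega_y\|_3^2 .$$

Omit the terms with $f_j=0$. Let $g_{j,y}$ be the multiple of $|f_j\omega_y|$ with $L^3$ norm $\|w\omega_y\|_3$, and set $w_j=\int\omega_y^2g_{j,y}\,dy$. Since $\int\omega_y^3\,dy=1$, Hölder's inequality gives

$$\int|f|^2w\le\int\|f\omega_y\|_3^2\,\|w\omega_y\|_3\,dy\le4\gamma\sum_ja_j^{-\eta}\int|f_j|^2w_j .$$

Moreover $\int\omega_y(x)^3\Pi(x-y)\,dy\le C(d)$. Another use of Hölder's inequality gives

$$w_j(x)^3\le C(d)\int g_{j,y}(x)^3\,\Pi(x-y)^{-1}dy .$$

Using (4.3) twice, we obtain

$$\int w_j^3\varphi\le C(d)\int\varphi(y)\|w\omega_y\|_3^3\,dy\le C(d)\int w^3\varphi .$$

Dividing $w_j$ by a constant depending on $d$ proves (b). □

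Iterating this lemma gives the inequality we need.

**Theorem 4.3.** *Let finitely many polynomials $P_i\in\mathcal P_n$ be bounded by $M\ge2$ on $B_2$, and let $S=\{\xi\in B_1:\max_i|P_i(\xi)|\le1\}$. For every $\eta>0$ there are finitely many open convex sets $\theta\subset B_2$ and smooth functions $0\le\chi_\theta\le1$ such that, with $C=C(d,n,\eta)$:*

*(a) $|P_i|\le C$ on each $\theta$, and $\sum_\theta1_\theta\le CM^\eta$;*

*(b) $S\cap\operatorname{supp}\chi_\theta\subset\theta$ and $\|\chi_\theta\|_\theta\le CM^\eta$;*

*(c) for every weight $w$ and every $f$ with spectrum in $S$, the functions $f_\theta=\mathcal M_{\chi_\theta}f$ satisfy*
$$\int|f|^2w\le CM^\eta\sum_\theta\int|f_\theta|^2\,(w^3*\mu_\theta)^{1/3}.$$

*Proof.* We may assume $\eta\le1$. We build a tree of triples $(\theta,\chi_\theta,S_\theta)$ with

$$S\cap\operatorname{supp}\chi_\theta\subset S_\theta\subset S,\qquad S_\theta+B_{1/M}\subset\theta. \tag{4.5}$$

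The root is $(\operatorname{int}B_2,1,S)$. Nodes with $S_\theta=\emptyset$ are discarded. A node is a leaf if all $|P_i|\le C_0$ on $\theta$, where $C_0$ is chosen below.

At any other node, choose $i$ with $\sup_\theta|P_i|>C_0$, and use the coordinates $\xi=\xi_\theta+A_\theta\zeta$. Put

$$H=\sup_{B_1}|P_i(\xi_\theta+A_\theta\,\cdot)|,\qquad P=H^{-1}P_i(\xi_\theta+A_\theta\,\cdot),\qquad Y=M^{-1}A_\theta^{-1}.$$

By (4.5), $\|Y\|\le1$. Since $|\nabla P_i|\le CM$ on $B_2$, we have $|Y^T\nabla P|\le C/C_0$ on $B_{1/d}$. Also $|P|\le1/C_0$ on $S_\theta$. Thus Lemma 4.2 applies once $C_0$ is large. In these coordinates, the children are

$$\theta'=\theta\cap\theta_j,\qquad\chi_{\theta'}=\chi_\theta\chi_j,\qquad S_{\theta'}=S_\theta\cap\operatorname{supp}\chi_j .$$

They satisfy (4.5) by Lemma 4.2(a), and $|\theta'|/|\theta|\le C(d)a_j$. We fix $\gamma=\gamma(d)$ in advance, so small that the coefficient in (4.2) is at most $(|\theta|/|\theta'|)^\eta$ and

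$$\sum_{\theta'}|\theta'|^\eta1_{\theta'}\le\tfrac12|\theta|^\eta1_\theta. \tag{4.6}$$

Each step at least halves the volume, while (4.5) gives $|\theta|\ge|B_{1/M}|$. So the tree is finite, with depth $O(\log M)$. By (4.6), the leaves have overlap at most $(2M)^{d\eta}$.

If $\theta_0$ is an ancestor of a leaf $\theta$, then $\|A_{\theta_0}^{-1}A_\theta\|\le d$. In the coordinates of $\theta$, the function $\chi_\theta$ is therefore a product of $O(\log M)$ factors with values in $[0,1]$ and uniformly bounded derivatives. Hence $\|\chi_\theta\|_\theta\le(C\log M)^{2d+2}$.

Iterating (4.2) gives weights $w_\theta$ such that

$$\int|f|^2w\le(2M)^{d\eta}\sum_{\text{leaves}}\int|f_\theta|^2w_\theta .$$

For each $x_0$, the function $(1+|A_\theta^T(x-x_0)|/(dr_0))^{-d-1}$ satisfies (4.3) in the spatial coordinates of every ancestor of $\theta$. Consequently $w_\theta^3*\mu_\theta\le Cw^3*\mu_\theta$.

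Finally, $f_\theta$ has spectrum in $\theta$, so $|f_\theta|^2\le C|f_\theta|^2*\mu_\theta$. By Jensen's inequality,

$$\int|f_\theta|^2w_\theta\le C\int|f_\theta|^2(w_\theta*\mu_\theta)\le C\int|f_\theta|^2(w^3*\mu_\theta)^{1/3}.$$

Replacing $\eta$ by $\eta/d$ completes the proof. □

### 4.2. The Error Estimate

The next lemma limits the shapes of the wave packets that can have a substantial part in a small set.

**Lemma 4.3.** *Let $E$ be a union of $k\ge1$ unit lattice cubes, and let $0<\nu\le1$. There are symmetric convex bodies $K_y$, $y\in E$, depending only on the cube containing $y$, such that $|K_y|\ge c_1\nu^d/k$ and*
$$|\{1_E*\mu_\theta>\nu\}|\le\frac2\nu\,\big|\{y\in E:K_y\subset A_\theta B_{1/(2d)}\}\big|$$
*for every bounded open convex set $\theta$. Here $c_1=c_1(d)>0$.*

*Proof.* Apply Theorem 4.2 with $W(Q)=k^{d-1}$. The degree is at most $Ck$. For $y\in Q$, define the norm

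$$\|z\|_y=k^{-1}\max\{|z|,V_Q(z)\}.$$

Its unit ball $T_y$ has volume at most $k$.

The cubes that meet a line with unit direction $e$ lie in a cylinder of radius $\sqrt d$. Almost every parallel line meets $Z$ at most $Ck$ times. So the sum of $V_Q(e)$ over these cubes is at most $Ck$, and the integral of $\|e\|_y$ over the part of the line in $E$ is at most $C$.

Let $z_1,\dots,z_d$ be the semiaxes of the ellipsoid $U=\{x:|A_\theta^Tx|\le1\}$. Integrating along lines parallel to $z_i$ gives

$$\int_{E\cap(x+U)}\|z_i\|_y\,dy\le C|U|\qquad\text{for all }x .$$

If $U\not\subset tT_y$, then $\sum_i\|z_i\|_y>t$. Thus $E'=\{y\in E:U\not\subset tT_y\}$ has density at most $C/t$ in every translate of $U$, and $1_{E'}*\mu_\theta\le C/t$.

Choose $t=2C/\nu$, and let $K_y$ be the polar body of $2dtT_y$. John's theorem gives $|K_y|\ge c_1\nu^d/k$. By polarity, $E\setminus E'$ is the set on the right side of the claimed inequality. Wherever $1_E*\mu_\theta>\nu$, we have $1_{E\setminus E'}*\mu_\theta>\nu/2$. Chebyshev's inequality finishes the proof. □

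From now on, constants may depend on $d,D,p,s,\ell,\eta$, but not on $h,N,R,\sigma,\varepsilon$.

**Theorem 4.4.** *Let $h\in\mathcal H(d,D)$ and $\eta>0$, and let $u\in\mathbb R^\Omega$ satisfy $J(u)\le R$.*

*(a) If $\|h*u\|_*\le\sigma$, then $\|u\|\le CN^\eta\mathcal E$.*

*(b) If $\|h*u\|\le\varepsilon$, then $\|u\|\le CN^\eta\mathcal E_0$.*

*Proof.* We write $L$ for any quantity $CN^{C'\eta}$ in which $C'$ depends only on $d$ and $D$. It suffices to prove the bounds with $L$ in place of $CN^\eta$. After rescaling the noise level, we may assume $\sup|\widehat{h_i}|=1$ for all $i$. We first prove (a).

*Step 1. Localization in frequency.* Let $g_i(\xi)^2$ be the mean of $|\widehat{h_i}|^2$ over $\xi+B_{1/N}$. Lemma 2.1(a) gives

$$\sup_{\xi+B_{1/N}}|\widehat{h_i}|\le Cg_i(\xi),\qquad N^{-C'}\le g_i\le1. \tag{4.7}$$

It also shows that $\{|\widehat{h_i}|<c_0g_i\}$ occupies a fraction at most $Cc_0^{1/C}$ of each cube $Q$ of side $1/N$. For the cubes tiling $[-\frac12,\frac12]^d$, the Plancherel–Pólya inequality gives $\sum_Q|Q|\sup_Q|\widehat u|^2\le C\|u\|^2$. For a small constant $c_0$, we conclude that

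$$\|u\|^2\le2\int_{\mathcal G}|\widehat u|^2,\qquad \mathcal G=\{\xi\in[-\tfrac12,\tfrac12]^d:\ |\widehat{h_i}(\xi)|\ge c_0g_i(\xi)\text{ for all }i\}. \tag{4.8}$$

Cover $[-\frac12,\frac12]^d$ by at most $L$ balls $\xi_0+B_{r/2}$ with centers in that cube, where

$$b=\max\{|\xi_0|_\infty,1/N\},\qquad r=\tfrac18\min\{b,N^{-\eta}\}.$$

Fix smooth cutoffs $\chi_0$ and $\psi$ with values in $[0,1]$. The function $\chi_0$ is supported in $B_1$ and equals one on $B_{1/2}$. The function $\psi$ has compact support in $(0,\infty)$ and equals one on a sufficiently long interval $[1/C,C]$. For dyadic numbers $\tau_i\in[N^{-C'},1]$, put

$$m(\xi)=\chi_0\Big(\frac{\xi-\xi_0}r\Big)\prod_{i=1}^D\psi\Big(\frac{|\widehat{h_i}(\xi)|^2}{\tau_i^2}\Big)\psi\Big(\frac{g_i(\xi)^2}{\tau_i^2}\Big),\qquad\tau=\prod_i\tau_i .$$

There are at most $L$ such multipliers, and at each point of $\mathcal G$ one of them equals one. We fix one and estimate $\int m|\widehat u|^2$.

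If $|\xi_0|_\infty\le1/N$, put $u'=u$. Taking $y=(3N,0,\dots,0)$ in the definition of $J$ gives $\|u\|_p\le CN^sR$. Otherwise put $u'=\Delta_y^\ell u$, where $y$ has length $\lfloor1/(2b)\rfloor$ and points along a coordinate in which $\xi_0$ has largest modulus. In both cases $\widehat{u'}=a\widehat u$, where $|a|\asymp1$ on $\xi_0+B_r$ and $|\nabla^ja|\le Cb^{-j}$ for $j\le2d+2$. Moreover,

$$\|u'\|_p\le Cb^{-s}R,\qquad\|u'\|\le C\|u\|,\qquad\#\operatorname{supp}u'\le CN^d .$$

Define $f$ on $\mathbb R^d$ by $\widehat f=m\widehat{u'}$. Then

$$\int m|\widehat u|^2\le C\sum_{x\in\mathbb Z^d}u'[x]\overline{f(x)},\qquad\sum_{x\in\mathbb Z^d}|f(x)|^2=\int|f|^2\le C\|u\|^2. \tag{4.9}$$

*Step 2. Decoupling.* Each of $|\widehat{h_i}|^2/\tau_i^2$ and $g_i^2/\tau_i^2$ is a trigonometric polynomial in at most three linear forms. For $n$ large in terms of $d,D,\eta$, its Taylor polynomial of degree $n$ at $\xi_0$ approximates it within $C$ on $\xi_0+B_{2r}$. These Taylor polynomials belong to $\mathcal P_n$. They are bounded by $C$ on $\operatorname{supp}m$ and by $CN^{C'}$ on $\xi_0+B_{2r}$.

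Divide them by a constant and apply Theorem 4.3 in the variable $(\xi-\xi_0)/r$. We obtain sets $\theta\subset\xi_0+B_{2r}$ with overlap at most $L$, on which $|\widehat{h_i}|$ and $g_i$ are at most $C\tau_i$. By (4.7),

$$\tau(\theta+B_{1/N})\le C_1\tau,\qquad b(\theta+B_{1/N})\le C_1b. \tag{4.10}$$

We have $\widehat{f_\theta}=\Psi_\theta\,\widehat{h*u}$, where $\Psi_\theta=\chi_\theta ma/\widehat h$ is supported in $\theta$. On $\operatorname{supp}m$ we have $|\widehat{h_i}|\ge\tau_i/C$. Since $\|A_\theta\|\le2dr$, Lemma 2.1(b) and Theorem 4.3(b) give $\|\Psi_\theta\|_\theta\le L/\tau$. Lemma 2.2 and the overlap bound yield

$$\|f_\theta\|_\infty^2\le L|\theta|\sigma^2/\tau^2,\qquad\sum_\theta\int|f_\theta|^2\le L\|u\|^2. \tag{4.11}$$

Let $E_0\subset\mathbb Z^d$ be finite and $0<\nu\le1$. Put $E=E_0+[0,1]^d$ and $F_\theta=\{1_E*\mu_\theta>\nu\}$. Fix an even Schwartz function $\varphi$ with $\widehat\varphi=1$ on $[-1,1]^d$, and set $w=\sum_{x\in E_0}|\varphi(\cdot-x)|$. Since $f=f*\varphi$, we have $\sum_{E_0}|f(x)|^2\le C\int|f|^2w$.

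The function $w$ is bounded by a constant, and $\mu_\theta(x+z)\le C(1+|z|)^{d+1}\mu_\theta(x)$. Hence $w^3*\mu_\theta\le C\,1_E*\mu_\theta$. Theorem 4.3(c) now gives

$$\sum_{x\in E_0}|f(x)|^2\le L\nu^{1/3}\|u\|^2+L\sum_\theta\|f_\theta\|_\infty^2|F_\theta|. \tag{4.12}$$

*Step 3. Counting.* Define $\kappa$ by $R\kappa^\alpha=2\mathcal E(C_1b)^s$, and put $\kappa'=\max\{\kappa,|B_{1/N}|\}$. For a compact symmetric convex set $K$, let

$$\Theta(K)=\{\theta:K\subset A_\theta B_{1/(2d)}\}.$$

We claim that

$$|K+B_{1/N}|\ge\kappa\quad\Longrightarrow\quad\sum_{\theta\in\Theta(K)}|\theta|\le L\kappa'\tau^2\mathcal E^2/\sigma^2. \tag{4.13}$$

Suppose $\Theta(K)\ne\emptyset$. Choose $t\in[0,1]$ so that the window $K'=tK+B_{1/N}$ has volume $\kappa'$, and put

$$\Lambda=\bigcup_{\theta\in\Theta(K)}\big(\xi_\theta+A_\theta B_{1/(2d)}\big).$$

Then $\Lambda+K'\subset\bigcup_\theta(\overline\theta+B_{1/N})$. By (4.10), the second entry of (3.2) for the pair $(K',\Lambda)$ is at least $2\mathcal E$. The first entry is therefore at most $\mathcal E$, so $|\Lambda|\le C\kappa'\tau^2\mathcal E^2/\sigma^2$. The overlap bound gives (4.13).

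We now choose $E_0$, in two cases.

- If $\kappa\le|B_{1/N}|$, take $E_0=\operatorname{supp}u'$. Then $|F_\theta|\le CN^d/\nu$, and (4.13) applies with $K=\{0\}$.
- Otherwise, let $E_0$ carry the $k=\lfloor c_1\nu^d/\kappa\rfloor$ entries of $u'$ of largest modulus. The remaining entries have $\ell_2$ norm at most $(k+1)^{-\alpha}\|u'\|_p$. If $k=0$, all $F_\theta$ are empty. If $k\ge1$, the bodies of Lemma 4.3 have $|K_y|\ge\kappa$, and
$$\sum_\theta|\theta||F_\theta|\le\frac2\nu\int_E\sum_{\theta\in\Theta(K_y)}|\theta|\,dy ,$$
where the inner sum is bounded by (4.13).

In both cases,

$$\|u'1_{\mathbb Z^d\setminus E_0}\|\le C\nu^{-d/2}\mathcal E,\qquad\sum_\theta|\theta||F_\theta|\le L\nu^{-1}\tau^2\mathcal E^2/\sigma^2. \tag{4.14}$$

*Step 4. Conclusion.* Split the first sum in (4.9) into $E_0$ and its complement. The Cauchy–Schwarz inequality, with (4.11), (4.12) and (4.14), gives

$$\int m|\widehat u|^2\le L\|u\|\big(\nu^{1/6}\|u\|+\nu^{-d/2}\mathcal E\big). \tag{4.15}$$

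Summing over the multipliers and using (4.8), we get $\|u\|\le L\nu^{1/6}\|u\|+L\nu^{-d/2}\mathcal E$. The choice $\nu=(2L)^{-6}$ proves (a).

For (b), it suffices to establish (4.15) with $\mathcal E_0$ in place of $\mathcal E$. If $C_1\tau\ge\varepsilon/\mathcal E_0$, this is immediate, because

$$\int m|\widehat u|^2\le C\|u\|\,\|h*u\|/\tau\le C\|u\|\mathcal E_0 .$$

Otherwise, define $\kappa$ using $\mathcal E_0$, and let $\theta\in\Theta(K)$. By (4.10), the first entry of (3.1) for the window $K+B_{1/N}$ and the point $\xi_\theta$ exceeds $\mathcal E_0$. So the second entry is at most $\mathcal E_0$, which forces $|K+B_{1/N}|<\kappa$. The sum in (4.13) is therefore empty. With $E_0$ chosen as before, every $F_\theta$ has measure zero, and (4.15) follows from (4.12). □

### 4.3. Optimality

**Lemma 4.4.** *In every dimension, for every nonzero real kernel supported in $\{-D^2,\dots,D^2\}^d$, we have $\mathcal R_0\ge\mathcal E_0/C$ and $\mathcal R\ge\mathcal E/C$.*

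*Proof.* Fix a window $K$ and a nonempty measurable set $\Lambda\subset[-1,1]^d$. Put $\tau=\tau(\Lambda+K)$ and $b=b(\Lambda+K)$. With $\chi_0$ as above, let $\varphi(x)=\chi_0(A_K^Tx)$.

Since $B_{1/N}\subset K$, the restriction of $\varphi$ to $\mathbb Z^d$ is supported in $\Omega$. Since $\|A_K\|\le d$, its support has at most $C/|K|$ points. A symmetric convex set of volume $V$ contains at least $2^{-d}V$ lattice points, so $\|\varphi\|^2\asymp1/|K|$.

Let $\xi\in\Lambda$. We have $|\xi|\le b$ and $\|A_K\|\le db$, so the coordinate differences of order $\ell$ of $\varphi e_\xi$ are bounded by $Cb^\ell$. Write $\nabla^\ell u$ for the collection of such differences of a sequence $u$. From $\|\Delta_y^\ell u\|_p\le C\min\{\|u\|_p,|y|^\ell\|\nabla^\ell u\|_p\}$ we get

$$J(u)\le Cb^s\big(\|u\|_p+b^{-\ell}\|\nabla^\ell u\|_p\big). \tag{4.16}$$

By Fourier inversion and Lemma 2.1(b),

$$h*(\varphi e_\xi)=\int\widehat{\chi_0}(\zeta)\,\widehat h(\xi+A_K\zeta)\,e_{\xi+A_K\zeta}\,d\zeta,\qquad|\widehat h(\xi+A_K\zeta)|\le C(1+|\zeta|)^C\tau. \tag{4.17}$$

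*Bounded noise.* Take $\Lambda=\{\xi\}$, and let $u$ be whichever of the real and imaginary parts of $\varphi e_\xi$ has larger norm. By (4.16), (4.17) and the bound on the support,

$$\|u\|\asymp|K|^{-1/2},\qquad\|h*u\|\le C\tau|K|^{-1/2},\qquad J(u)\le Cb^s|K|^{-1/p}.$$

Choose the largest $t$ with $\|h*(tu)\|\le\varepsilon$ and $J(tu)\le R$. Both $tu$ and $-tu$ are consistent with the data $c=0$. Hence $\mathcal R_0\ge t\|u\|$, which is at least $1/C$ times the minimum in (3.1).

*White noise.* Assume $|\Lambda|>0$. Let $V$ be a centered Gaussian vector in $\mathbb R^\Omega$, independent of the noise, with covariance

$$\Sigma[x,y]=t^2\varphi(x)\varphi(y)\int_\Lambda\cos\big(2\pi\xi\cdot(x-y)\big)\,d\xi .$$

Then $\operatorname{tr}\Sigma\asymp t^2|\Lambda|/|K|$. By (4.16), $\mathbb EJ(V)\le Ctb^s|\Lambda|^{1/2}|K|^{-1/p}$. For a real sequence $z$ on $\Omega'$, (4.17) and Minkowski's inequality give

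$$\mathbb E\langle z,h*V\rangle^2=t^2\int_\Lambda|\langle z,h*(\varphi e_\xi)\rangle|^2d\xi\le Ct^2\tau^2\|z\|^2 .$$

Choose $t$ so that $t(|\Lambda|/|K|)^{1/2}$ is a small constant times the minimum in (3.2). Then $\mathbb P(J(V)>R)\le1/24$ and $H\Sigma H^*\preceq\sigma^2I$, where $H$ is convolution with $h$. Given $c=h*V+\epsilon$, the vector $V$ is Gaussian with covariance

$$\Sigma^{1/2}\big(I+\sigma^{-2}\Sigma^{1/2}H^*H\Sigma^{1/2}\big)^{-1}\Sigma^{1/2}\succeq\Sigma/2 .$$

A centered Gaussian vector $Z$ has $\mathbb E\|Z\|^4\le3(\mathbb E\|Z\|^2)^2$. By the inequalities of Anderson and of Paley and Zygmund, every estimator therefore satisfies

$$\mathbb P\big(\|v^\star(c)-V\|^2\ge\tfrac14\operatorname{tr}\Sigma\big)\ge\tfrac1{12}.$$

Removing the event $J(V)>R$ gives $\mathcal R^2\ge\operatorname{tr}\Sigma/96$. Taking the supremum over $K$ and $\Lambda$ finishes the proof. □

We can now state the main result.

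**Theorem 4.5.** *Let $h\in\mathcal H(d,D)$; in particular, for $d\le3$, $h$ may be any nonzero real kernel supported in $\{-D,\dots,D\}^d$. Let $1\le p<2$, $0\le s\le\ell$ and $\eta>0$. There is a constant $C=C(d,D,p,s,\ell,\eta)$ such that, for all $N\ge\max\{D^2,3\}$ and all $R,\varepsilon,\sigma>0$,*

$$C^{-1}\mathcal E_0\le\mathcal R_0\le CN^\eta\mathcal E_0,\qquad C^{-1}\mathcal E\le\mathcal R\le CN^\eta\mathcal E .$$

*Moreover, under white noise, for every $v\in\mathbb R^\Omega$ with $J(v)\le R$, Algorithm 3.1 satisfies $\|v^\star-v\|\le CN^\eta\mathcal E$ with probability at least $1-1/N$.*

*Proof.* The lower bounds are Lemma 4.4.

For bounded noise, choose any $v^\star$ with $J(v^\star)\le R$ and $\|c-h*v^\star\|\le\varepsilon$, and apply Theorem 4.4(b) to $(v^\star-v)/2$.

For white noise, let $v^\star$ minimize $\|c-h*u\|_*$ over $J(u)\le R$. Then $J(v^\star-v)\le2R$ and $\|h*(v^\star-v)\|_*\le2\|\epsilon\|_*$. Theorem 4.4(a), applied to a multiple of $v^\star-v$, gives

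$$\|v^\star-v\|\le CN^{\eta/2}\max\{1,\|\epsilon\|_*/\sigma\}\,\mathcal E .$$

The bound on $\mathcal R$ follows from (2.1).

Finally, by (2.1), $v$ is feasible in Algorithm 3.1 with probability at least $1-1/N$. In that event the output satisfies $J(v^\star-v)\le2R$ and $\|h*(v^\star-v)\|_*\le2\lambda$, and Theorem 4.4(a) applies in the same way. □

## 5. Rates for Three Dimensional Data

In this section $d=3$, $p=\ell=1$ and $s\in\{0,1\}$, so $J$ is equivalent to the $\ell_1$ norm or to the total variation. The kernel is fixed, and constants may depend on it.

Let $g$ be a real even trigonometric polynomial with $g(0)\ne0$. Suppose that its zero set $Z$ is nonempty, that $\nabla g\ne0$ on $Z$, and that the Gaussian curvature of $Z$ does not vanish. An example is the seven point low pass filter

$$g(\xi)=\tfrac15\big(2+\cos2\pi\xi_1+\cos2\pi\xi_2+\cos2\pi\xi_3\big).$$

Indeed, on $Z$ the numbers $t_i=-\cos2\pi\xi_i$ lie in $[0,1]$ and have sum $2$. The curvature is a positive multiple of $t_1t_2+t_1t_3+t_2t_3-2t_1t_2t_3$, which is positive.

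**Theorem 5.1.** *Let $\widehat h=g^m$, with $g$ as above and $m$ a positive integer. If $1\le R/\sigma\le N^3$, then*

$$\mathcal E^2\asymp\begin{cases}\sigma^2(R/\sigma)^{8/7},&m=1,\\[2pt] \sigma^2(R/\sigma)^{2m/(m+1)},&m\ge2.\end{cases}$$

*These are therefore the minimax squared errors, up to a factor $C_\eta N^\eta$ for every $\eta>0$.*

*Proof.* We may take $\sigma=1$. For a pair $(K,\Lambda)$, let $e$ be the square of the minimum in (3.2), and put $\delta=\sup_{\Lambda+K}|g|$. Fix a small $\delta_0>0$.

If $\delta\ge\delta_0$, multiply the two entries of (3.2). Since $|\Lambda|\le Cb(\Lambda+K)^3$, this gives $e\le CR$, which is within the asserted bound.

Suppose $\delta<\delta_0$. Then $b(\Lambda+K)\asymp1$ and $|\Lambda|\le C\delta$. By Lemma 2.1(b), $|\nabla g(\xi)\cdot\zeta|\le C\delta$ for $\xi\in\Lambda$ and $\zeta\in K$. So at each point of $\Lambda$, the unit normal to the level surface of $g$ lies in $C\delta K^\circ$, where $K^\circ$ is the polar body.

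The part of the unit sphere in this convex set has area at most $C\delta^3/|K|$. On bounded sets, the Gauss maps of the level surfaces near $Z$ have Jacobian bounded below and bounded multiplicity. The coarea formula gives

$$|\Lambda||K|\le C\delta^4 .$$

The same argument for the sets $\xi+K/2$ and $K/2$ gives $|K|\le C\delta^2$. Since $e\asymp\min\{\delta^{-2m}|\Lambda|/|K|,\ R^2|K|\}$, we obtain

$$e\le CR^2\delta^2,\qquad e^2\le CR^2\delta^{1-2m},\qquad e^3\le CR^4\delta^{4-2m}.$$

For $m=1$, the last two bounds give $e^7\le CR^8$. For $m\ge2$, the first and last give $e^{m+1}\le CR^{2m}$.

It remains to exhibit pairs that attain these values. For $m=1$, put $t=R^{-2/7}$, take $K=B_t$, and let $\Lambda$ be the $t$-neighborhood of $Z$ in $[-1,1]^3$. For $m\ge2$, put $t=R^{-1/(m+1)}$ and fix $\xi\in Z\cap[-\frac12,\frac12]^3$. Let $K$ be the ellipsoid with semiaxes $t^{1/2},t^{1/2}$ tangent to $Z$ at $\xi$ and semiaxis $t$ normal to it, and take $\Lambda=\xi+K/2$. In both cases $t\ge1/N$ and $\delta\le Ct$, and $e$ has the asserted order. □

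For comparison, take $g=\cos2\pi\xi_1$, whose zero set consists of planes. Then $|\Lambda|$ and $|K|$ are at most $C\delta$, and slabs attain these bounds. The same calculation gives $\mathcal E^2\asymp\sigma^2(R/\sigma)^{4m/(2m+1)}$ for $1\le R/\sigma\le N^{m+1/2}$. For simple zeros, curvature thus lowers the exponent from $4/3$ to $8/7$, so the order of the zeros alone does not determine the difficulty of deconvolution.

We remark that the restriction to three linear forms enters only through Lemma 4.1. Its proof does not extend to $\mathbb R^4$, where the quadric $\xi_4=\xi_1^2+\xi_2^2-\xi_3^2$ contains infinitely many lines through each of its points. We do not know whether the upper bounds of Theorem 4.5 hold for every finitely supported kernel when $d\ge4$, or whether $N^\eta$ can be replaced by a power of $\log N$ when $d=3$.
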